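# A Nearly Tight Lower Bound for the Smoothing Newton Method for Strongly Convex Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu's smoothing method minimizes the maximum of $m$ functions by damped Newton steps on its exponential smoothing. We ask how fast it can converge when the smoothing parameters and step lengths are chosen in the best possible way. Let the functions be $\alpha$-strongly convex, with a fixed bound on the condition number and with gradients of norm at most $G$ at the starting point. For large $k$ and $k^{12}\le m\le\exp(k^{1/4})$, we construct a problem, of dimension growing with $k$, on which every nonincreasing parameter sequence and all step lengths satisfying Armijo's inequality leave an error $\Omega(G^2\ln^2m/(\alpha k^2\ln^2k))$ after $k$ steps. When the Armijo constant is below $1/2$, a problem-dependent parameter sequence attains this bound up to the factor $\ln^2k$. An explicit sequence gives $O(G^2\ln^3m/(\alpha k^2))$.

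**Keywords:** minimax, smoothing method, Newton's method, lower bound

## 1. Introduction

This paper concerns the problem

$$\text{minimize } f(x)=\max_{i=1,\dots,m}f_i(x),\tag{1}$$

whose optimal value we denote by $f^*$. Xu [15] replaces $f$ by the exponential penalty function of Kort and Bertsekas [10],

$$f(x,\mu)=\mu\ln\sum_{i=1}^m\exp\bigl(f_i(x)/\mu\bigr).\tag{2}$$

Each iteration takes one Newton step on $f(\cdot,\mu)$, damped by an Armijo search, and then multiplies $\mu$ by a constant less than one. We study the strongly convex case, which is the setting of [15, Theorem 3.2].

**Assumption (C):** The $f_i$ are twice continuously differentiable, $\alpha I\preceq\nabla^2f_i\preceq\kappa\alpha I$ everywhere, and $\|\nabla f_i(x^0)\|\le G$ at the starting point $x^0$.

Here $\alpha>0$, and $m\ge2$ may be any upper bound on the number of functions.

The analysis in [15] gives no rate, and it uses a bound on $\nabla_x^2f(x,\mu)$ that is uniform in $\mu$. Strong convexity does not supply such a bound: for $f_{1,2}(x)=x^2\pm x$ we have $\nabla_x^2f(0,\mu)=2+1/\mu$. Later work has concentrated on better rules for reducing $\mu$; see Polak, Royset and Womersley [14], and Pee and Royset [13]. We determine, up to a logarithmic factor, the most that any such rule can achieve with Newton directions.

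We allow every nonincreasing sequence $\{\mu_k\}$ and all step lengths that satisfy Armijo's inequality with constant $\sigma$. These may be chosen with full knowledge of the problem. Let $\mathcal E(k,m)$ be the supremum, over problems of any dimension satisfying (C), of the infimum of $\alpha(f(x^k)-f^*)/G^2$ over these choices. For fixed $\kappa>1$ and $\sigma\in(0,1/2)$, we prove that

$$c\,\frac{\ln^2m}{k^2\ln^2k}\le\mathcal E(k,m)\le C\,\frac{\ln^2m}{k^2}\tag{3}$$

for all large $k$ and $k^{12}\le m\le\exp(k^{1/4})$. For $m=k^{12}$ the lower bound, which is then of order $k^{-2}$, needs only that no step increases $f(\cdot,\mu_k)$. It therefore covers exact line search as well.

Nesterov's accelerated gradient method on the same smoothing [11, 12] guarantees a normalized error $O(\ln m\,\ln^2k/k^2)$. Thus, for large $m$, the Newton method with its best parameters has a worse rate than a first-order method. In particular, (3) cannot follow from oracle lower bounds such as those of Carmon, Jambulapati, Jin and Sidford [4].

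Slow examples for Newton's method on a fixed smooth function were given by Cartis, Gould and Toint [5], and, with line search, by Karimireddy, Stich and Jaggi [9]. Lower bounds for following the logarithmic barrier path appear in [1, 7]. We know of no earlier lower bound for Newton steps on (2) with free smoothing parameters and step lengths. Our example uses the chain function of Carmon, Duchi, Hinder and Sidford [3], here as a small perturbation repeated at many scales. It also uses repeated functions, in the spirit of the redundant constraints of [7].

The upper bounds are obtained by path following. They use Hessian stability of the kind introduced by Bach [2], and are related to the square-root complexity bound of Dvurechensky and Nesterov [8], but need no third derivatives. For a polynomial method based on a different smoothing, see [6].

Section 2 contains estimates for (2). Section 3 states the algorithm and proves the upper bounds. Section 4 gives the example, and Section 5 discusses its scope.

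## 2. The smoothing function

The change of variables $f_i\mapsto(\alpha/G^2)f_i(x^0+Gx/\alpha)$, $\mu\mapsto\alpha\mu/G^2$ leaves the method unchanged. In the lemmas and proofs of Sections 2 and 3 we therefore assume (C) with $\alpha=G=1$ and $x^0=0$. Constants $c,C>0$ may change from line to line. They depend only on $\kappa$, the line search parameters, and the number $D$ where it appears.

For a probability vector $p$, let $E_p$, $\operatorname{Var}_p$ and $\operatorname{Cov}_p$ denote moments over the index $i$. Let $S(p)=-\sum p_i\ln p_i$ and $\mathrm{KL}(p\|p')=\sum p_i\ln(p_i/p_i')$. Put $\lambda_i(x,\mu)=\exp((f_i(x)-f(x,\mu))/\mu)$. The following facts are in [15, Proposition 2.2] or follow by differentiation.

**Proposition 2.1.** *With $\lambda=\lambda(x,\mu)$,*

(i) *$f(x)\le f(x,\mu)\le f(x)+\mu\ln m$, and $\partial_\mu f(x,\mu)=S(\lambda)\in[0,\ln m]$;*

(ii) *$\nabla_xf(x,\mu)=E_\lambda\nabla f_i$, and $\nabla_x^2f(x,\mu)=E_\lambda\nabla^2f_i+\mu^{-1}\operatorname{Cov}_\lambda(\nabla f_i,\nabla f_i)$.*

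We use two elementary facts. Since a variance is the least mean square deviation from a constant,

$$p\le Ap'\ \text{ componentwise}\quad\Longrightarrow\quad\operatorname{Var}_p\le A\operatorname{Var}_{p'}.\tag{4}$$

Also, by treating the cases $p_i\ge m^{-2}$ and $p_i<m^{-2}$ separately,

$$\sum_ip_i|\ln p_i|^r\le C\ln^rm\qquad\Bigl(r=2,4;\ \ p\ge0,\ \sum_ip_i\le1\Bigr).\tag{5}$$

Let $z(\mu)$ minimize $f(\cdot,\mu)$, and put

$$v(\mu)=f(z(\mu),\mu),\qquad \Gamma(x,\mu)=f(x,\mu)-v(\mu).$$

Strong convexity gives $\|z(\mu)\|\le1$, $\Gamma(0,\mu)\le1/2$ and $\Gamma(x,\mu)\ge\frac12\|x-z(\mu)\|^2$. By the implicit function theorem $z$ is continuously differentiable, and $v'(\mu)=S(\lambda(z(\mu),\mu))$.

**Lemma 2.1.** *Let $\mu,\nu>0$ and $p=\lambda(z(\nu),\nu)$. For every $x$,*

$$f(x,\mu)\ge v(\nu)+(\mu-\nu)v'(\nu)+\tfrac12\|x-z(\nu)\|^2+\mu\,\mathrm{KL}(p\|\lambda(x,\mu)).$$

*In particular, $v$ is convex.*

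**Proof:** The definition of $\lambda$ gives

$$f(x,\mu)=E_pf_i(x)+\mu S(p)+\mu\,\mathrm{KL}(p\|\lambda(x,\mu)).$$

The function $E_pf_i$ is 1-strongly convex. It is minimized at $z(\nu)$, where its value is $v(\nu)-\nu S(p)$. Finally, $S(p)=v'(\nu)$. □

**Lemma 2.2.** *For $0<\nu\le\mu$,*

$$\sqrt{\Gamma(x,\nu)}\le\sqrt{\Gamma(x,\mu)}+C(\sqrt\mu-\sqrt\nu)\ln m.$$

**Proof:** By (5), the function $a\mapsto-\sum a_i^2\ln a_i^2$ has gradient of norm at most $C\ln m$ on the convex set $\{a\ge0,\ \|a\|\le1\}$. Together with the standard inequality $\|\sqrt p-\sqrt{p'}\|^2\le\mathrm{KL}(p\|p')$, this gives

$$|S(p)-S(p')|\le C\ln m\,\sqrt{\mathrm{KL}(p\|p')}.$$

Take $p=\lambda(z(\mu),\mu)$ and $p'=\lambda(x,\mu)$. Lemma 2.1 with $\nu=\mu$ yields $|\partial_\mu\Gamma|\le C\ln m\sqrt{\Gamma/\mu}$. Integrate the derivative of $\sqrt{\Gamma+\epsilon}$ and let $\epsilon\downarrow0$. □

**Lemma 2.3.** *If $\mu\le1$ and $x,x'$ are within $D\mu$ of $z(\mu)$, then $\nabla_x^2f(x,\mu)\preceq C\nabla_x^2f(x',\mu)$.*

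**Proof:** The gradients of the $f_i$ are bounded on the ball of radius $1+D$, so $\lambda(x,\mu)\le C\lambda(x',\mu)$. Moreover, $\|\nabla f_i(x)-\nabla f_i(x')\|\le C\mu$. By (4), for every vector $\xi$,

$$\operatorname{Var}_{\lambda(x,\mu)}(\nabla f_i(x)^T\xi)\le C\operatorname{Var}_{\lambda(x',\mu)}(\nabla f_i(x')^T\xi)+C\mu^2\|\xi\|^2.$$

Now use Proposition 2.1(ii) and $I\preceq\nabla^2f_i\preceq\kappa I$. □

## 3. The algorithm and its convergence

**The Algorithm**

**Step 0** (Initialization) Take $x^0$, any $\mu_0>0$, and $\sigma\in[0,1)$. Set $k=0$.

**Step 1** (Direction) Solve $\nabla_x^2f(x^k,\mu_k)d^k=-\nabla_xf(x^k,\mu_k)$.

**Step 2** (Step length) Set $x^{k+1}=x^k+t_kd^k$, where $t_k>0$ is any number such that

$$f(x^{k+1},\mu_k)\le f(x^k,\mu_k)+\sigma t_k\nabla_xf(x^k,\mu_k)^Td^k.\tag{6}$$

**Step 3** (Parameter) Take any $\mu_{k+1}\in(0,\mu_k]$, increase $k$ by one, and go to Step 1.

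A sequence produced in this way is called a *run*. Along every run, $f(x^k,\mu_k)$ is nonincreasing. The *Armijo rule* has $\sigma,\rho\in(0,1)$ and takes the first of $1,\rho,\rho^2,\dots$ that satisfies (6). Xu's method is this rule with geometrically decreasing $\mu_k$.

When considering one step from $x$, we write $g$, $H$ and $d$ for the gradient, Hessian and Newton direction. We put $\|\xi\|_H^2=\xi^TH\xi$ and $\delta^2=-g^Td=\|d\|_H^2$.

**Lemma 3.1.** *If $\mu\le1$ and $\Gamma(x,\mu)\le D\mu^2$, then an Armijo step with parameter $\mu$ gives a point $x^+$ with $\Gamma(x^+,\mu)\le(1-c)\Gamma(x,\mu)$.*

**Proof:** Let $\xi=x-z(\mu)$, so $\|\xi\|\le C\mu$. By Lemma 2.3, the Hessians on the segment from $z(\mu)$ to $x$ lie between $cH$ and $CH$. Hence $\delta^2$ and $\Gamma(x,\mu)$ are both within constant factors of $\|\xi\|_H^2$. In particular, $\|d\|\le\delta\le C\mu$.

A second application of Lemma 2.3 gives

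$$f(x+td,\mu)\le f(x,\mu)-t\delta^2+Ct^2\delta^2\qquad(0\le t\le1).$$

The Armijo step length is therefore at least $c$, and (6) proves the claim. □

**Theorem 3.1.** *Assume (C). There is $\theta=\theta(\kappa,\sigma,\rho)>0$ such that the Armijo rule with*

$$\mu_k=\frac{G^2}{\alpha}\Bigl(1+\frac{\theta k}{\ln m}\Bigr)^{-2}$$

*gives $f(x^k)-f^*\le CG^2\ln^3m/(\alpha k^2)$ for all $k\ge1$.*

**Proof:** We show by induction that $\sqrt{\Gamma(x^k,\mu_k)}\le\mu_k$. This holds for $k=0$. The schedule satisfies

$$(\sqrt{\mu_k}-\sqrt{\mu_{k+1}})\ln m\le\theta\mu_k,\qquad\mu_{k+1}\ge(1-3\theta)\mu_k.$$

By Lemmas 3.1 and 2.2, $\sqrt{\Gamma(x^{k+1},\mu_{k+1})}\le(1-c+C\theta)\mu_k$. For small $\theta$ this is at most $\mu_{k+1}$. Proposition 2.1(i) now gives $f(x^k)-f^*\le\mu_k^2+\mu_k\ln m$. □

One factor $\ln m$ can be saved by adapting the reduction of $\mu$ to the change in $v'$.

**Lemma 3.2.** *Let $0<\sigma<1/2$, $0<\nu\le\mu\le1$ and $\Gamma(x,\mu)\le\mu^2$. Suppose that*

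$$\nu^{-1/4}-\mu^{-1/4}\le\frac1{\ln m},\qquad\Bigl(\frac1\nu-\frac1\mu\Bigr)\bigl(v'(\mu)-v'(\nu)\bigr)\le1.\tag{7}$$

*Then an Armijo step from $x$ with parameter $\nu$ gives $\Gamma(x^+,\nu)\le C\nu^2$.*

**Proof:** The first condition gives $\mu\le36\nu$ and $h:=1-\nu/\mu\le4\mu^{1/4}/\ln m$. Put

$$z=z(\nu),\quad\xi=z-x,\quad\lambda=\lambda(x,\mu),\quad p=\lambda(x,\nu),\quad p^*=\lambda(z,\nu).$$

Lemma 2.1, convexity of $v$ and the second condition give

$$\tfrac12\|\xi\|^2+\mu\,\mathrm{KL}(p^*\|\lambda)\le\Gamma(x,\mu)+(\mu-\nu)(v'(\mu)-v'(\nu))\le2\mu^2.$$

Thus $\|\xi\|\le C\nu$ and $\mathrm{KL}(p^*\|\lambda)\le C\nu$. Let $a_i=\nabla f_i(x)$ and $u_i=\ln(p_i^*/p_i)$. Then $\|a_i\|\le C$, $|u_i|\le C$, and

$$u_i=a_i^T\xi/\nu+u_0+O(\nu),\tag{8}$$

where $u_0$ does not depend on $i$.

We first prove that $E_pu^4\le C\nu$. Write $u=u'+u''$, with $u_i'=\ln(p_i^*/\lambda_i)$ and $u_i''=\ln(\lambda_i/p_i)$. Since $\lambda_i$ is proportional to $p_i^{1-h}$ and $1\le\sum p_j^{1-h}\le m^h$, we have $|u_i''|\le h(|\ln p_i|+\ln m)$. By (5), $E_p(u'')^4\le C\nu$. Since $p\le Cp^*$,

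$$E_p\min\{(u')^2,1\}\le CE_{p^*}(e^{-u'}-1+u')=C\,\mathrm{KL}(p^*\|\lambda)\le C\nu.$$

Boundedness of $u$ gives $u^4\le C\min\{(u')^2,1\}+C(u'')^4$, and the estimate follows.

Next consider the full Newton step. From $E_{p^*}\nabla f_i(z)=0$ and from (8), respectively,

$$g+\operatorname{Cov}_p(a,e^u)=O(\nu),\qquad H\xi=\operatorname{Cov}_p(a,u)+O(\nu).$$

Hence $\omega=d-\xi$ satisfies $H\omega=\operatorname{Cov}_p(a,e^u-1-u)+O(\nu)$. Multiply by $\omega^T$ and use $\operatorname{Var}_p(a^T\omega)\le\nu\|\omega\|_H^2$. We obtain

$$\|\omega\|_H\le C\sqrt{\nu E_pu^4}+C\nu\le C\nu.$$

Since $x+d=z+\omega$, Lemma 2.3 gives $\Gamma(x+d,\nu)\le C\nu^2$. This proves the lemma if the full step is accepted.

If it is rejected, then $\Gamma(x,\nu)\le C\nu^2+\sigma\delta^2$. Put $U=(\nu E_pu^2)^{1/2}$. By (8), $\delta\le\|\xi\|_H+C\nu\le U+C\nu$. On the other hand, Lemma 2.1 and the Cauchy–Schwarz inequality give

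$$\Gamma(x,\nu)\ge\nu E_p(ue^u-e^u+1)\ge\tfrac12U^2-C\nu E_p|u|^3\ge\tfrac12U^2-C\nu U.$$

As $\sigma<1/2$, these inequalities force $U\le C\nu$. Therefore $\Gamma(x^+,\nu)\le\Gamma(x,\nu)\le C\nu^2$. □

**Theorem 3.2.** *Assume (C) and $0<\sigma<1/2$. There is a nonincreasing sequence $\{\mu_k\}$, depending on the problem, for which the Armijo rule gives*

$$f(x^k)-f^*\le C\,\frac{G^2}{\alpha}\Bigl(\frac{\ln^2m}{k^2}+\frac{\ln^5m}{k^4}\Bigr)\qquad(k\ge1).$$

**Proof:** Let $\nu_0=1$, and let $\nu_{j+1}$ be the smallest $\nu\in(0,\nu_j]$ satisfying (7) with $\mu=\nu_j$. By continuity, one of the two conditions holds with equality. Take $r$ steps with each of the parameters $\nu_1,\nu_2,\dots$. By Lemmas 3.2 and 3.1, a sufficiently large constant $r$ ensures $\Gamma(x^{rj},\nu_j)\le\nu_j^2$ for all $j$.

Among the first $J$ reductions, the first condition is an equality at most $\nu_J^{-1/4}\ln m$ times. The function $v'$ is monotone with values in $[0,\ln m]$. By the Cauchy–Schwarz inequality, the second condition is therefore an equality at most $(\nu_J^{-1}\ln m)^{1/2}$ times. Consequently,

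$$\nu_J\le\max\{16J^{-4}\ln^4m,\ 4J^{-2}\ln m\}\qquad(J\ge1).$$

With $J=\lfloor k/r\rfloor$, monotonicity of $f(x^k,\mu_k)$ gives $f(x^k)-f^*\le\nu_J^2+\nu_J\ln m$. This proves the theorem, the case $J=0$ being absorbed in $C$. □

## 4. A worst-case example

The example has a scalar variable $s$, which must travel a long distance, and a vector $y$, which steep linear functions confine to a thin tube. The Hessian couples the two, so that a long Newton step in $s$ would push $y$ out of the tube. A run can disable a coupling by moving the coordinates involved. We therefore arrange the coordinates in chains that can only be moved one at a time, and install such chains at every length scale.

We begin with a variant of the function in [3]. Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Let $\Phi(u)=4+2\arctan u$. For $y\in\mathbb R^T$, with the convention $y_0=1$, define

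$$\Theta_T(y)=-\Phi(0)+\sum_{j=1}^T\bigl[\Psi(y_{j-1})\Phi(y_j)-\Psi(-y_{j-1})\Phi(-y_j)\bigr].$$

**Lemma 4.1.**

(a) *$\Theta_T(0)=0$ and $|\Theta_T|\le CT$. All first and second partial derivatives are bounded by $C$, and the Hessian is tridiagonal.*

(b) *If $y_j=0$ for all $j\ge r$, then near $y$ the function does not depend on the coordinates $j>r$.*

(c) *If $y_T=0$, there is an index $j$ with $|y_j|<1$ and $\partial_j\Theta_T(y)\ge1$.*

**Proof:** Part (a) is immediate. In (b), the summands with index greater than $r$ vanish near $y$. For (c), take the first $j$ with $|y_j|<1$. Every term of $\partial_j\Theta_T$ is nonnegative. Since $|y_{j-1}|\ge1$, one of these terms is $\Phi'(y_j)\ge1$. □

**The example.** Fix $\kappa>1$. Let $N$ be an integer, let $N^{12}\le m\le\exp(N^{1/4})$, and put

$$b=\ln m,\qquad R=KN\ln N,\qquad B=100R^2/b.$$

The constant $K\ge1$ is chosen at the end. In this section, constants $c,C$ depend only on $\kappa$, and **not on $K$**. We take $N$ sufficiently large in terms of $\kappa$, $\sigma$ and $K$.

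Let $J$ be the least integer with $8^J>N$. A *block* of level $i\in\{0,\dots,J\}$ is a pair $I=(i,a)$ with center $a\in4^i\mathbb Z\cap[-18R,3R]$. Each block has its own variables $y_I\in\mathbb R^{8^i}$. Together these form $y\in\mathbb R^n$, where $n\le CRN^{1/3}$. We write $x=(s,y)$ and start at $x^0=0$. The choice of parameters gives, as $N\to\infty$,

$$\frac{b(4^J+\sqrt n)}{R}\to0,\qquad\text{equivalently}\qquad\frac{R(4^J+\sqrt n)}{B}\to0.\tag{9}$$

Let $\chi$ be smooth, with compact support in $(-1,1)$, and with $\chi(u)=u$ for $|u|\le\frac12$. Define

$$q(x)=\tfrac12\|x\|^2+\gamma\sum_{I=(i,a)}\chi\Bigl(\frac{s-a}{4^i}\Bigr)\Theta_{8^i}(y_I).$$

At each point, at most two blocks of each level contribute to the sum. By Lemma 4.1(a), the $ss$ entry of the Hessian of the sum and the squared norm of its $sy$ part are both at most $C\sum_i8^i/16^i\le C$. Its $yy$ part is tridiagonal with bounded entries. We can therefore fix $\gamma=\gamma(\kappa)>0$ so that

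$$(1-\eta)I\preceq\nabla^2q\preceq(1+\eta)I,\qquad\text{where }0<\eta\le\tfrac12,\quad\frac{1+\eta}{1-\eta}\le\kappa.$$

Since $\chi$ vanishes at the integers and $\Theta_T(0)=0$, we have $q(0)=0$ and $\nabla q(0)=0$. Thus

$$q(x)\ge\tfrac14\|x\|^2,\qquad\|\nabla q(x)\|\le2\|x\|,\qquad|\partial_sq-s|\le CN^{1/3},\tag{10}$$

the last estimate following from $\sum_{i\le J}8^i/4^i\le CN^{1/3}$.

Form two lists of affine functions:

- The first consists of $P(s)=4R(4R-s)$ and $M$ copies of zero.
- The second consists of the $2n$ functions $B(\pm y_j-2)$ and $2N^5$ copies of zero.

Here $M$ is the largest even integer with $(M+1)(2N^5+2n)\le m$, so $\sqrt m\le M\le m$. The functions $f_i$ are all the sums of $q$, one member of the first list and one member of the second. They satisfy (C) with $\alpha=1-\eta$ and $G=2B$.

The smoothing separates as

$$f(x,\mu)=q(x)+\phi(s,\mu)+W(y,\mu),$$

where $\phi$ and $W$ are the smoothings (2) of the two lists. Each list has its own weights, and we denote the weight of $P$ by $\pi$.

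The function $q+P$ has zero gradient at $x^*=(4R,0)$, where it agrees with $f$. Hence $f^*=8R^2$, $f(0)-f^*=8R^2$, and

$$f(x)-f^*\ge\tfrac14\|x-x^*\|^2+B\max\{\|y\|_\infty-2,0\}.\tag{11}$$

Now fix any run. An index $k<N$ *visits* the block $(i,a)$ if $|s^k-a|<4^i$. The block is *exhausted* if it receives at least $8^i$ visits in total. At most $2N/8^i$ blocks of level $i$ are exhausted, and none of level $J$ is exhausted.

**Lemma 4.2.** *If $I$ is not exhausted, the last coordinate of $y_I^k$ is zero for all $k\le N$.*

**Proof:** We show by induction that the coordinates of $y_I^k$ with index greater than $V$ vanish, where $V$ is the number of visits before $k$.

If $k$ is not a visit, the term of $I$ in the sum defining $q$ vanishes near $x^k$. If $k$ is a visit, that term is locally independent of the coordinates beyond $V+1$, by Lemma 4.1(b). In either case, $f(\cdot,\mu_k)$ is locally even in each coordinate that must remain zero. The corresponding gradient component and off-diagonal Hessian entries vanish, and so does that component of $d^k$. □

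Let $k_0$ be the first index with $\mu_k<B$, or $\infty$ if there is none.

**Lemma 4.3.** *For $k\le\min\{k_0,N\}$ we have $\|x^k\|\le1$. For $k_0\le k\le N$ we have*

$$\|x^k-x^*\|\le21R,\qquad\|y^k\|_\infty\le2+1.1\,b.$$

**Proof:** Suppose that $\|x\|\le1$ and $\mu\ge B$. Then $P(s)\le17R^2$, so $\pi\le e^{b/4}/M\le N^{-3}$. Each nonzero member of the second list has weight at most $N^{-5}$. Therefore

$$\|\nabla(\phi+W)\|\le4RN^{-3}+2nBN^{-5}\le\frac1{4N}.$$

If $k<k_0$ and $\|x^k\|\le1$, then (6), convexity of $\phi+W$ and (10) give

$$q(x^{k+1})-q(x^k)\le\frac{\|x^{k+1}-x^k\|}{4N}\le\frac{\sqrt{q(x^{k+1})}+\sqrt{q(x^k)}}{2N}.$$

By induction, $\sqrt{q(x^k)}\le k/(2N)$ for $k\le\min\{k_0,N\}$. This proves the first claim.

For $k_0\le k\le N$,

$$f(x^k)\le f(x^{k_0},\mu_{k_0})\le18R^2+Bb=118R^2.$$

The second claim follows from (11). □

We shall prove that $s^k\le2R$ for all $k\le N$. **Suppose otherwise**, and let $k_1\le N$ be the first index with $s^{k_1}>2R$. By Lemma 4.3, $k_0<k_1$.

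In the next two lemmas, $k_0\le k<k_1$, so $-17R\le s^k\le2R$. Write

$$\Delta=(\Delta s,\Delta y)=x^{k+1}-x^k,\qquad Y=\|\Delta y\|_\infty,\qquad t=t_k,\qquad\mu=\mu_k.$$

Then $\|\Delta\|\le42R$ and $H\Delta=-tg$. Let $I_i(k)$ be a block of level $i$ whose center is nearest to $s^k$. The distance to that center is at most $4^i/2$.

**Lemma 4.4.** *If $I_i(k)$ is not exhausted, then $|\Delta s|\le C4^i(1+Y)$.*

**Proof:** We may assume $\Delta\ne0$. By Lemmas 4.2 and 4.1(c), the block contains a coordinate $j$ with $|y_j^k|<1$ and $H_{js}\ge\gamma4^{-i}$.

Put $r=B/\mu>1$. The two functions $B(\pm y_j-2)$ have total weight at most $2e^{-r}N^{-5}$. Hence

$$|\partial_jW|\le1,\qquad|(\nabla^2W\Delta y)_j|\le4Bre^{-r}N^{-5}Y\le Y.$$

Also $|\partial_jq|\le C$ and $|(\nabla_{yy}^2q\,\Delta y)_j|\le CY$. Row $j$ of $H\Delta=-tg$ therefore gives

$$|\Delta s|\le C4^i(Y+t).\tag{12}$$

It remains to bound $t$.

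*Case 1: $\mu\ge4R^2/b$.* Let $\psi(\tau)=f(x^k+\tau\Delta,\mu)$. Along this line, the slopes of the functions $f_l-q$ differ by at most $\mu\Omega$, where

$$\Omega=\frac{4R|\Delta s|+2BY}{\mu}\le\frac{b|\Delta s|}R+50Y.$$

Each weight at $\tau\ge0$ is at least $e^{-\Omega\tau}$ times its value at $0$. By (4) and the bounds on $\nabla^2q$, we get $\psi''(\tau)\ge\frac13e^{-\Omega\tau}\psi''(0)$. Since $\psi'(0)=-\psi''(0)/t$, inequality (6) implies

$$0\ge\psi(1)-\psi(0)=\psi'(0)+\int_0^1(1-\tau)\psi''(\tau)\,d\tau\ge\psi''(0)\Bigl(\frac c{1+\Omega}-\frac1t\Bigr).$$

Thus $t\le C(1+\Omega)$.

*Case 2: $\mu<4R^2/b$.* Put $r'=4R^2/\mu>b$. Since $P(s^k)\ge8R^2$,

$$1-\pi\le Me^{-2r'}\le e^{-r'},\qquad\partial_s^2\phi=4r'\pi(1-\pi)\le2.$$

So row $s$ of $H$ has norm at most $4$. By (10), $g_s=\partial_sq-4R\pi\le-R$. Row $s$ of $H\Delta=-tg$ now gives $tR\le4\|\Delta\|\le168R$.

In both cases, $t\le C(1+Y+b|\Delta s|/R)$. Substitute this in (12). By (9), the term containing $|\Delta s|$ on the right can be absorbed on the left. □

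**Lemma 4.5.** *If $m=N^{12}$ or $\sigma>0$, then $Y\le C\ln N$.*

**Proof:** For $m=N^{12}$, use Lemma 4.3. Suppose that $\sigma>0$, and put $w=10\ln N$. For $\mu\le B$,

$$B(\|y\|_\infty-2)\le W(y,\mu)\le B\|y\|_\infty+Bw.\tag{13}$$

It suffices to prove that $W_k:=W(y^k,\mu_k)\le3Bw$ for $k_0\le k\le k_1$. This holds at $k_0$ by Lemma 4.3.

Let $W^+=W(y^{k+1},\mu_k)$, so that $W_{k+1}\le W^+$. The function $q+\phi$ is convex, and its gradient at $x^k$ has norm at most $CR$. By (6),

$$W^+\le W_k+CR\|\Delta\|-\sigma t\delta^2.\tag{14}$$

*Case 1: $\|y^k\|_\infty\ge w$.* Choose signs $u_j\in\{-1,1\}$ with $u_jy_j^k=|y_j^k|$, and let $u=(0,u_1,\dots,u_n)$. The $n$ functions $B(u_jy_j-2)$ have slope $B$ along $u$, and one of them has value at least $B(w-2)$. All other members of the second list have nonpositive values and slopes in $[-B,0]$. With $r=B/\mu>1$, their total weight $\zeta$ satisfies

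$$r\zeta\le3N^5re^{-r(w-2)}\le CN^{-5}.$$

The first derivative of $W$ along $u$ is thus at least $B(1-2\zeta)$. Its second derivative is at most $4Br\zeta\le1$. Moreover, $|\nabla q^Tu|\le CR\sqrt n=o(B)$. It follows that

$$\delta\ge\frac{g^Tu}{\|u\|_H}\ge\frac{B}{2\sqrt{2n}},$$

and hence $\delta/R\to\infty$ by (9). Since $\|\Delta\|\le\sqrt2\,t\delta$, inequality (14) gives $W^+\le W_k$ for large $N$.

*Case 2: $\|y^k\|_\infty<w$.* Now $W_k\le2Bw$. Lemma 4.4 applies at level $J$, so

$$\|\Delta\|\le C(4^J+\sqrt n)(1+Y).$$

By (9) and (14), $W^+\le2Bw+B(1+Y)/10$. By (13), $Y\le w+2+W^+/B$. Together these give $W^+\le3Bw$. □

We can now prove the lower bound.

**Theorem 4.1.** *Fix $\kappa>1$ and $\sigma\in[0,1)$, and let $N$ be sufficiently large. If $\sigma>0$, let $N^{12}\le m\le\exp(N^{1/4})$; if $\sigma=0$, let $m=N^{12}$. There is a problem satisfying (C), with at most $m$ functions of class $C^\infty$ in $O(N^{4/3}\ln N)$ variables, such that every run satisfies*

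$$f(x^k)-f^*\ \ge\ \frac{f(x^0)-f^*}{8}\ \ge\ c\,\frac{G^2\ln^2m}{\alpha N^2\ln^2N}\qquad(0\le k\le N).$$

*The constant $c>0$ depends only on $\kappa$.*

**Proof:** Continue to suppose that $k_1$ exists. For $k_0\le k<k_1$, let $L_k$ be the interval between $s^k$ and $s^{k+1}$, and let $i$ be the least level for which $I_i(k)$ is not exhausted. Lemmas 4.4 and 4.5 give $|L_k|\le C4^i\ln N$.

The intervals with $i=0$ have total length at most $CN\ln N$. If $i\ge1$, then $I_{i-1}(k)$ is exhausted, and $L_k$ lies within distance $C4^{i-1}\ln N$ of its center. Counting the exhausted blocks of each level, we find that the union of all the $L_k$ has measure at most

$$CN\ln N+\sum_{l\ge0}\frac{2N}{8^l}\,C4^l\ln N\le C_0N\ln N,$$

where $C_0$ does not depend on $K$.

But $s^{k_0}\le1$ and $s^{k_1}>2R$. The union therefore contains $[1,2R]$, whose length exceeds $KN\ln N$. Choosing $K>C_0$ gives a contradiction.

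Thus $s^k\le2R$ for all $k\le N$. By (11), $f(x^k)-f^*\ge R^2=(f(x^0)-f^*)/8$. Finally, $\alpha\ge\frac12$ and $G=2B$ give

$$\frac{\alpha R^2}{G^2}\ge\frac{R^2}{8B^2}=\frac{\ln^2m}{8\cdot10^4K^2N^2\ln^2N}.\qquad\square$$

Theorems 4.1 and 3.2 prove (3), because $k^{-4}\ln^5m\le k^{-2}\ln^2m$ in the stated range.

The repeated functions can be removed at the cost of more variables. Replace each pair of zeros in the two lists by $+u_l$ and $-u_l$, where $u_l$ is a new variable, and add $u_l^2/2$ to $q$. By symmetry the new variables remain zero, so the runs and $f^*$ are unchanged. Every $f_i$ is then the unique maximizer at some point.

## 5. Concluding remarks

For strongly convex problems, and in the range of $m$ covered by (3), no nonincreasing parameter rule or sufficient-decrease line search can improve on the rate of Theorem 3.2 by more than a factor of order $\ln^2k$. This holds even when all the $f_i$ share one Hessian that is everywhere close to the identity.

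For comparison, normalize as in Section 2 and apply the accelerated gradient method [11] to $f(\cdot,\mu)$ over the unit ball. The condition number is $O(1/\mu)$ for $\mu\le1$. Taking $\mu$ to be a large multiple of $k^{-2}\ln^2k$ gives the error $O(k^{-2}\ln^2k\,\ln m)$ quoted in the introduction. When $\ln m$ is of order $k^{1/4}$, this is $O(k^{-7/4}\ln^2k)$, while the best Newton run has worst-case error $\Omega(k^{-3/2}/\ln^2k)$.

Several questions remain. We have not closed the factor $\ln^2k$ in (3), and the proof does not cover sequences $\{\mu_k\}$ that may increase. After normalization, the third derivatives in the example grow with $N$, so the optimal rate for quadratic $f_i$ is not determined here. Finally, the example depends on $N$. It rules out a linear rate with constants depending only on $\kappa$, $G$ and $\alpha$, but it does not describe the local behavior on a fixed problem, which was asked about in [15].

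## References

1. X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," SIAM J. Appl. Algebra Geom., vol. 2, pp. 140–178, 2018.
2. F. Bach, "Self-concordant analysis for logistic regression," Electron. J. Stat., vol. 4, pp. 384–414, 2010.
3. Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I," Mathematical Programming, vol. 184, pp. 71–120, 2020.
4. Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, "Thinking inside the ball: Near-optimal minimization of the maximal loss," in Conference on Learning Theory, 2021.
5. C. Cartis, N.I.M. Gould and Ph.L. Toint, "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems," SIAM J. Optimization, vol. 20, pp. 2833–2852, 2010.
6. Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang, "Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming," arXiv:2604.04376, 2026.
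7. A. Deza, E. Nematollahi and T. Terlaky, "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds," Mathematical Programming, vol. 113, pp. 1–14, 2008.
8. P. Dvurechensky and Yu. Nesterov, "Improved global performance guarantees of second-order methods in convex minimization," arXiv:2408.11022, 2024.
9. S.P. Karimireddy, S.U. Stich and M. Jaggi, "Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients," arXiv:1806.00413, 2018.
10. B.W. Kort and D.P. Bertsekas, "A new penalty function method for constrained minimization," in Proceedings of the IEEE Conference on Decision and Control, 1972.
11. Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer: Boston, 2004.
12. Yu. Nesterov, "Smooth minimization of non-smooth functions," Mathematical Programming, vol. 103, pp. 127–152, 2005.
13. E.Y. Pee and J.O. Royset, "On solving large-scale finite minimax problems using exponential smoothing," J. Optimization Theory Appl., vol. 148, pp. 390–421, 2011.
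14. E. Polak, J.O. Royset and R.S. Womersley, "Algorithms with adaptive smoothing for finite minimax problems," J. Optimization Theory Appl., vol. 119, pp. 459–484, 2003.
15. S. Xu, "Smoothing method for minimax problems," Comput. Optim. Appl., vol. 20, pp. 267–279, 2001.
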